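# From Weak to Strong One-Class Learners: a Characterization of Learnability under a Finite Reference Measure

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A one-class learner sees unlabeled points from an arbitrary distribution. It returns a region of bounded volume that should cover almost as much probability as the best set in a given class. We determine the volume at which this becomes possible, for every finite reference measure and every class satisfying a measurability condition. The threshold is the largest volume of a set almost all of whose finite subsets lie in members of the class. Below it, no learner exists. Above it, there are a learner that tolerates arbitrary outliers, an online learner with a finite mistake bound, and a compression scheme of bounded size. Weak learning has the same threshold, and on data without outliers a boosting algorithm turns a weak learner into an accurate one at no cost in volume. A single dimension gives the sample complexity for such data, up to logarithmic factors, a doubly logarithmic factor in the inverse volume, and an arbitrarily small fixed relative change of the volume.**

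*Keywords*—**Boosting, one-class classification, minimum volume sets, learnability, sample compression, online learning**

## I. INTRODUCTION

One-class classification seeks a small region that contains most of an unknown distribution. Support vector methods for this task were given in [2], [3]. Rätsch, Mika, Schölkopf and Müller [1] translated them into an ensemble method and proposed it as the beginning of an unsupervised theory of boosting. They called their algorithm *leveraging*, because it came without a weak-to-strong guarantee of the kind Schapire proved for classification [4].

This paper addresses two questions. What is a weak one-class learner, and can it be boosted? And which classes of regions can be learned at all? Finite VC dimension is sufficient [5], [6], and it is the usual assumption in recent algorithmic work [7]. Gao et al. [8] point to convex sets as evidence that it is not necessary. We know of no earlier necessary and sufficient condition for general reference measures.

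Both questions are answered by one number. Call a set *saturated* if almost every finite sample from it lies in some member of the class. Data scattered over such a set give no hint of where in it the next point will fall, so a learner has to include nearly all of it. We prove that, for a finite reference measure and under a measurability condition, this is the only obstruction. The largest volume of a saturated set is the common threshold for weak learning, learning with outliers, online learning and compression. Binary classification behaves differently, since there online learning is strictly harder than learning from random examples [9].

The closest earlier theory is list learning [10], [11], [12]. For the uniform measure on a finite set a region is a list, and that theory already gives sample bounds, which we do not claim to improve. It does not treat general measures, and learnability of lists does not in general imply bounded compression [13]. Learning from positive examples with no false positives is a stricter task [14], [15]. If regions need only be finite, with no volume budget, learnability can be independent of the axioms of set theory [16]. Online prediction of short intervals is studied in [17]. Other borrowed ideas are credited where they are used.

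Section II defines the problem and states the main theorems. Section III constructs learners and identifies the threshold. Section IV gives the boosting algorithm and completes the proofs. Section V contains applications and examples. The boosting algorithm and the reductions of Section IV-D are computationally efficient in the sense stated there. The other results concern only numbers of examples and mistakes.

## II. ONE-CLASS LEARNING

### A. Regions and Learners

Let $\mathcal X$ be a standard Borel space with a finite reference measure $\mu$, normalized so that $\mu(\mathcal X)=1$. We call $\mu(S)$ the *volume* of $S$ and write $\mu(h)=\int h\,d\mu$.

Let $\mathcal C$ be a class of measurable sets, called *concepts*. A distribution $P$ is *realizable* if $P(C)=1$ for some concept $C$. No relation between $P$ and $\mu$ is assumed. In particular, $P$ need not have a density.

A tuple is *covered* if one concept contains all its entries. Let $T_n\subseteq\mathcal X^n$ be the set of covered $n$-tuples. **We assume throughout that each $T_n$ is measurable.** This holds, for instance, if $\mathcal C$ is countable. Learners are jointly measurable in the examples, the random seed and the test point.

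Fix $V\in(0,1]$. We compare four notions.

- A *strong learner of volume $V$* always returns a region $S$ with $\mu(S)\le V$. For all $\epsilon,\delta>0$ there is a sample size at which, for every distribution $P$, with probability at least $1-\delta$,
$$P(S)\ge\sup_{C\in\mathcal C}P(C)-\epsilon. \tag{1}$$

- A *weak learner at level $V$* uses $m\ge1$ examples and returns a possibly random hypothesis $h:\mathcal X\to[0,1]$. For some $\gamma\in(0,1]$ and every realizable $P$,
$$\mathbb E\,[\,P(h)-\mu(h)/V\,]\ge\gamma. \tag{2}$$

- An *online learner of volume $V$* deterministically announces a region of volume at most $V$ before each point. It makes a mistake if the point falls outside. Its mistake bound must hold for every sequence contained in a concept.

- A *compression scheme of size $k$ and volume $V$* assigns a region of volume at most $V$ to each word of length at most $k$ over $\mathcal X\cup\{\#\}$. Every subset $E$ of a concept must lie in the region of some word over $E\cup\{\#\}$. Here $\#$ is a separator.

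We call $P(h)-\mu(h)/V$ the *edge* of $h$. It is the excess mass of Hartigan [18]. If $P$ is uniform on a set of volume $V$, every part of that set has edge zero. Condition (2) asks for a slight advantage over this baseline.

### B. Saturated Sets and a Dimension

For a measurable set $\Omega$ of positive volume, let $\mu_\Omega$ be $\mu$ conditioned on $\Omega$, and put
$$p_n(\Omega)=\mu_\Omega^n(T_n).$$
This is the probability that $n$ random points of $\Omega$ fit into one concept.

The set $\Omega$ is *saturated* if $p_n(\Omega)=1$ for all $n$. The *critical volume* $V^*=V^*(\mathcal C)$ is the supremum of the volumes of saturated sets, or zero if there are none. We will see that a positive supremum is attained.

The *dimension* $d(V)$ is the least $n\ge1$ such that
$$p_n(\Omega)<\left(\frac{V}{\mu(\Omega)}\right)^{n/2}\qquad\text{whenever }\mu(\Omega)\ge V, \tag{3}$$
and is infinite if no such $n$ exists. Neither quantity refers to a data distribution.

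### C. Connections between the Notions

**Theorem 1:** For $V\in(0,1]$ the following are equivalent.

1. Every saturated set has volume less than $V$, that is, $V>V^*$.
2. $p_n(\mathcal X)<V^n$ for some $n$.
3. There is an online learner of some volume $U<V$ with a finite mistake bound.
4. There is a compression scheme of finite size and some volume $U<V$.
5. There is a strong learner of some volume $U<V$.
6. There is a weak learner at level $V$.
7. $d(V)<\infty$.

For the quantitative version, write $\tilde O(x)$ for $O(x\ln^c(2+x))$ with an absolute constant $c$.

**Theorem 2:** Let $V,\eta\in(0,1]$ and $L=\lceil\log_2(2+2\eta^{-1}\ln(1/V))\rceil$.

(a) If $d(V)<\infty$, there is a compression scheme of size $k=d(V)L$ and volume $(1+\eta)V$. A learner of this volume achieves (1) from
$$O\!\left(\frac{k\ln(2k/\epsilon)+\ln(2/\delta)}{\epsilon^{\,a}}\right)$$
examples, where $a=1$ for realizable distributions and $a=2$ in general.

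(b) If there is a weak learner at level $V$ with parameters $m,\gamma$, then $d(V)=\tilde O(m/\gamma^3)$. There is also an online learner of volume $V$ with $\tilde O(m\gamma^{-3}\ln(e/V))$ mistakes.

(c) Let $(1+\eta)V\le1$ and $\epsilon,\delta\le\eta/16$. If a learner of volume $V$ achieves (1) on all realizable distributions from $N$ examples, then
$$d((1+\eta)V)=\tilde O\big(\eta^{-5}(1+\epsilon N)\big).$$

Fix $\eta$ and $\delta\le\eta/16$, and suppose the dimension exceeds a constant depending on $\eta$. Then (a) and (c) say that the realizable sample complexity is $d/\epsilon$, up to logarithms, the factor $L$, and a factor $1+\eta$ in the volume.

## III. FROM RANDOM TUPLES TO SMALL REGIONS

### A. An Online Learner

The first step turns a statement about random points into a guarantee for arbitrary points.

**Lemma 3:** Suppose $\mu^n(T_n\cap\Omega^n)<U^n$ for some $U>0$. Then an online learner of volume $U$ makes at most $n-1$ mistakes on any sequence in $C\cap\Omega$, for any concept $C$. Its region depends only on the ordered list of its mistakes.

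*Proof:* For $\mathbf a\in\Omega^j$ with $0\le j\le n$, define
$$W(\mathbf a)=U^{-(n-j)}\,\mu^{n-j}\{\mathbf y\in\Omega^{n-j}:(\mathbf a,\mathbf y)\in T_n\}.$$
For $j=n$ this is the indicator of $T_n$. For $j<n$, Tonelli's theorem gives
$$\int_\Omega W(\mathbf a,x)\,d\mu(x)=U\,W(\mathbf a). \tag{4}$$
Identity (4) holds for every $\mathbf a$, with no exceptional null set.

The learner stores its mistakes in $\mathbf a$ and announces
$$S(\mathbf a)=\{x\in\Omega:W(\mathbf a,x)\ge1\}.$$
The empty list has $W<1$ by assumption, and appending a mistake preserves this inequality. Thus (4) and Markov's inequality give $\mu(S(\mathbf a))<U$ throughout. A list of $n$ mistakes from one concept would be covered and would have $W=1$, which is impossible. ■

Counting completions in this way is related to the halving algorithm [9] and to normalized maximum likelihood [19]. Similar potentials occur in prediction with abstention [20] and in a proof of the hypergraph container lemma [21].

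### B. Compression

An online learner gives a compression scheme. Given a subset $E$ of a concept, present points of $E$ outside the current region until none remains. The points presented form the required word.

Applying this procedure repeatedly, each time inside the previous region, can give much shorter words.

**Proposition 4:** If $d=d(V)<\infty$, there is a compression scheme of size $dL$ and volume $(1+\eta)V$, with $L$ as in Theorem 2.

*Proof:* Let $E$ be a subset of a concept and put $\Omega_0=\mathcal X$. Suppose $E\subseteq\Omega_i$. If $\mu(\Omega_i)<V$, stop. Otherwise set $U=\sqrt{V\mu(\Omega_i)}$. By (3),
$$\mu^d(T_d\cap\Omega_i^d)=\mu(\Omega_i)^d\,p_d(\Omega_i)<U^d.$$
Lemma 3 therefore gives at most $d-1$ points of $E$ that determine a region $\Omega_{i+1}\supseteq E$ of volume at most $U$. Append these points and a separator to the word.

The ratio $\mu(\Omega_i)/V$ drops to at most its square root in each stage. After $L$ stages its logarithm is at most $2^{-L}\ln(1/V)\le\eta/2\le\ln(1+\eta)$. The stages can be replayed from the word. Words that do not decode to a region of the allowed volume are assigned the empty set. ■

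We also need the standard generalization bound for compression [22], proved in Appendix II-A. Write $P_N$ for the empirical distribution.

**Lemma 5:** Fix an assignment of regions to words of length at most $k$. Draw $N>k$ examples from any $P$, and let $t=k\ln(N+2)+\ln(3/\delta)$. With probability at least $1-\delta$, every region $S$ whose word uses only examples and separators satisfies
$$|P(S)-P_N(S)|\le\frac kN+\sqrt{\frac t{2N}},$$
and every such region that contains all the examples satisfies $P(S)\ge1-t/(N-k)$.

### C. The Critical Volume

By Lemma 3, learning is possible at every volume above $\inf_n p_n(\mathcal X)^{1/n}$. We now identify this number. The result is a one-sided relative of Talagrand's description of classes for which uniform convergence fails [23].

**Proposition 6:** We have $V^*=\inf_n p_n(\mathcal X)^{1/n}$. If this number is positive, it is the volume of a saturated set.

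*Proof:* Denote the infimum by $\lambda$. A saturated set $B$ gives $p_n(\mathcal X)\ge\mu(B)^n$ for all $n$, so $V^*\le\lambda$. Suppose $\lambda>0$ and put $c=\ln(1/\lambda)$. We construct a saturated set of volume at least $\lambda$.

Let $\pi_n$ be $\mu^n$ conditioned on $T_n$. It is invariant under permutations, and
$$\mathrm{KL}(\pi_n\|\mu^n)=-\ln p_n(\mathcal X)\le nc.$$
Let $\pi_{n,k}$ be its marginal on $k$ coordinates. Relative entropy with respect to a product measure is superadditive over disjoint blocks, so
$$\lfloor n/k\rfloor\,\mathrm{KL}(\pi_{n,k}\|\mu^k)\le nc. \tag{5}$$
For fixed $k$, the densities of the $\pi_{n,k}$ are therefore uniformly integrable. By the Dunford–Pettis theorem and a diagonal argument, they converge weakly in $L^1(\mu^k)$ along one subsequence, for all $k$.

The limiting probability measures $\sigma_k$ are symmetric and consistent, and $\sigma_k(T_k)=1$. By (5) and lower semicontinuity,
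$$\mathrm{KL}(\sigma_k\|\mu^k)\le kc. \tag{6}$$
De Finetti's theorem provides a random probability measure $G$ with $\sigma_k=\mathbb E\,G^k$. Almost surely, $G^k(T_k)=1$ for all $k$.

Next we transfer (6) to $G$. Fix a partition $\mathcal A$ of $\mathcal X$ into $r$ measurable cells, and use the subscript $\mathcal A$ for induced distributions on cells. Let $\xi$ be the sequence of cells visited by $k$ independent draws from $G$. Then
$$k\,\mathbb E\,\mathrm{KL}(G_{\mathcal A}\|\mu_{\mathcal A})=\mathrm{KL}(\mathrm{law}(\xi)\|\mu_{\mathcal A}^k)+I(G;\xi).$$
The first term on the right is at most $kc$, by (6) and data processing. The cell counts are sufficient for $G$ and take at most $(k+1)^r$ values, so the second term is at most $r\ln(k+1)$. Dividing by $k$ and letting $k\to\infty$ gives $\mathbb E\,\mathrm{KL}(G_{\mathcal A}\|\mu_{\mathcal A})\le c$.

Take a refining sequence of partitions that generates the Borel sets. Monotone convergence gives $\mathbb E\,\mathrm{KL}(G\|\mu)\le c$. Hence some realization $G$ satisfies both $\mathrm{KL}(G\|\mu)\le c$ and $G^k(T_k)=1$ for all $k$.

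This $G$ has a density. Let $B$ be the set on which the density is positive. The measures $G$ and $\mu_B$ have the same null sets, and so do their powers. Thus $B$ is saturated. Finally, Jensen's inequality gives $\ln(1/\mu(B))\le\mathrm{KL}(G\|\mu)\le c$, that is, $\mu(B)\ge\lambda$. ■

## IV. BOOSTING APPROACHES

### A. Margins and Volume

The linear program (11) of [1] maximizes a soft margin over convex combinations of base hypotheses. This margin controls volume once each hypothesis $h$ is replaced by its centered version $h-\mu(h)/V$.

**Lemma 7:** Let $f:\mathcal X\to[0,1]$ and $\rho\in(0,1]$. The region $S=\{f-\mu(f)/V\ge\rho\}$ has volume at most $(1-\rho)V$.

*Proof:* Put $\tau=\rho+\mu(f)/V$. If $\tau>1$, the region is empty. Otherwise
$$\mu(S)\le\mu(f)/\tau=V(1-\rho/\tau)\le(1-\rho)V.\qquad■$$

Centering commutes with convex combinations. A positive margin for the centered hypotheses therefore certifies a volume below $V$.

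### B. A One-Class Boosting Algorithm

We obtain such a margin by exponential weighting [24]. The following bound is standard [25, Theorem 2.2]. Let $h_1,\dots,h_T$ take values in $[0,1]$ on $N\ge2$ points, and put
$$Q_t(i)\propto\exp\Big(-\beta\sum_{s<t}h_s(x_i)\Big),\qquad \beta=\sqrt{8\ln N/T}.$$
Even if $h_t$ is chosen after $Q_t$,
$$\min_i\frac1T\sum_t h_t(x_i)\ge\frac1T\sum_t Q_t(h_t)-\sqrt{\frac{\ln N}{2T}}. \tag{7}$$

> **Algorithm 1** One-class boosting
>
> **argument:** examples $x_1,\dots,x_N$, number of rounds $T$
>
> **for** $t=1,\dots,T$
>
> &emsp;Compute $Q_t$ as above.
>
> &emsp;Draw $m$ examples from $Q_t$ and let the weak learner return $h_t$.
>
> **endfor**
>
> Set $f=\frac1T\sum_t h_t$.
>
> **return** $S=\{x:f(x)\ge\min_i f(x_i)\}$

Only the examples are reweighted. Outside the weak learner, the algorithm never uses $\mu$. Thresholded votes are used in a similar way to produce label lists in [26].

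**Theorem 8:** Suppose the weak learner satisfies (2) and always returns $h$ with $\mu(h)\le KV$. (The choice $K=1/V$ is always valid.) Let
$$T=\lceil8(K+1)^2\gamma^{-2}\ln(2N/\delta)\rceil,\qquad k=mT+1,$$
and assume $N>k$. For every realizable $P$, with probability at least $1-\delta$, Algorithm 1 returns a region with
$$\mu(S)\le(1-\gamma/2)V,\qquad P(S)\ge1-\frac{k\ln(N+2)+\ln(6/\delta)}{N-k}.$$

*Proof:* Almost surely the sample lies in a concept, so every $Q_t$ is realizable. The edges $Q_t(h_t)-\mu(h_t)/V$ lie in $[-K,1]$ and have conditional mean at least $\gamma$. By the Hoeffding–Azuma inequality, their average is at least $3\gamma/4$ with probability at least $1-\delta/2$.

The last term in (7) is at most $\gamma/4$. Hence $\min_i f(x_i)\ge\mu(f)/V+\gamma/2$, and Lemma 7 bounds the volume.

For the coverage, fix the internal seeds of the weak learner before drawing the sample. The region is then determined by the $mT$ examples given to the weak learner and one example that minimizes $f$. It contains the whole sample. Apply Lemma 5 with $\delta/2$. ■

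The same construction limits the number of covered tuples. The use of boosting to obtain compression goes back to Freund [27].

**Proposition 9:** Suppose there is a weak learner at level $V$ with parameters $m,\gamma$. Let $n\ge2$ and $k=m\lceil2\gamma^{-2}\ln n\rceil$. If $n\ge2k$ and $\mu(\Omega)\ge V$, then
$$p_n(\Omega)\le n^k e^{-\gamma n/4}\left(\frac V{\mu(\Omega)}\right)^{n-k}. \tag{8}$$

*Proof:* For $\mathbf s\in\mathcal X^m$, let $h_{\mathbf s}$ be the output of the weak learner averaged over its seed. The edge is linear in the hypothesis. Thus, for every realizable $Q$ of finite support, some $\mathbf s$ from that support gives $h_{\mathbf s}$ an edge of at least $\gamma$.

Given a covered $n$-tuple, run $\lceil2\gamma^{-2}\ln n\rceil$ rounds of exponential weighting on it, choosing such an $\mathbf s$ in each round. By (7), all $n$ points lie in $\{f-\mu(f)/V\ge\gamma/2\}$. This region is a fixed function of the $k$ chosen entries. By Lemma 7 its volume is at most $(1-\gamma/2)V$.

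Now draw the tuple from $\mu_\Omega^n$. There are $n^k$ possible sequences of chosen indices. Fix one and condition on the entries it names. At least $n-k$ independent points remain, and all must fall in the resulting region. A union bound gives
$$p_n(\Omega)\le n^k\big((1-\gamma/2)V/\mu(\Omega)\big)^{n-k}.$$
Since $n-k\ge n/2$, this implies (8). ■

### C. Proof of the Main Theorems

*Proof of Theorem 2:* (a) Take the scheme of Proposition 4. Among the regions it generates from the examples, return one of largest empirical probability.

For every concept $C$, one of these regions contains all the examples that lie in $C$. In the realizable case the second bound of Lemma 5 therefore applies. In general, fix a concept whose probability is within $\epsilon/4$ of the supremum. Apply Hoeffding's inequality to this concept and the first bound of Lemma 5 to the returned region.

(b) Let $k$ depend on $n$ as in Proposition 9. If $\gamma n>4k\ln n$, then $n\ge2k$, and (8) implies (3). This holds for some $n=\tilde O(m/\gamma^3)$.

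If $\gamma n\ge4k\ln(3n/V)$, then (8) with $\Omega=\mathcal X$ gives
$$p_n(\mathcal X)\le V^n/3. \tag{9}$$
This holds for some $n=\tilde O(m\gamma^{-3}\ln(e/V))$. Lemma 3 then supplies the online learner.

(c) We construct a weak learner at level $(1+\eta)V$. Given a realizable $Q$, draw one point $x_0$ from it. Let $b=16\epsilon/\eta\le1$, and let $P$ put mass $1-b$ on $x_0$ and distribute the rest according to $Q$. Almost surely $P$ is realizable.

Simulating $N$ examples from $P$ takes $bN$ further examples from $Q$ on average. Allow $\lfloor16bN/\eta\rfloor$ of them, and return $h=0$ if they run out. By Markov's inequality this happens with probability at most $\eta/16$. Otherwise return the indicator of the given learner's region $S$.

Since $P(S)\ge1-\epsilon$ implies $Q(S)\ge1-\eta/16$, the expected edge is at least
$$1-\frac{3\eta}{16}-\frac1{1+\eta}\ge\frac\eta4.$$
At most $1+256\epsilon N/\eta^2$ examples were used. Now apply (b). ■

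*Proof of Theorem 1:* Proposition 6 shows that the two forms of statement 1 agree and imply 2. Given 2, choose $U<V$ with $p_n(\mathcal X)<U^n$. Lemma 3 gives 3.

The opening of Section III-B derives 4 from 3, and the proof of Theorem 2(a) derives 5 from 4. A strong learner of volume $U<V$ has expected edge at least $(1-\epsilon)(1-\delta)-U/V$. This is positive for small $\epsilon,\delta$, which gives 6. Theorem 2(b) gives 7.

Finally, a saturated set of volume at least $V$ violates (3) for every $n$. Hence 7 implies 1. ■

### D. Weak Learners from Tests

The equivalence of statements 2 and 6 has a computational version. A *test of length $n$ at level $V$* is a randomized procedure on $n$-tuples with two properties:

- Under $P^n$ it accepts with probability at least $2/3$, for every realizable $P$.
- Under $\mu^n$ it accepts with probability at most $V^n/3$.

In the next statement, drawing a point from $\mu$ and evaluating a hypothesis of a given weak learner each count as one operation.

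**Theorem 10:**

(a) A test of length $n$ at level $V$ gives a weak learner at level $V$ with $\gamma=1/(6n)$. Training it and evaluating its hypothesis take $\mathrm{poly}(n,1/V)$ examples, operations and calls to the test.

(b) A weak learner at level $V$ gives a test at level $V$. Its length and its numbers of operations and calls are $\mathrm{poly}(m,1/\gamma,1/V)$.

The proof is in Appendix II-B. Together with Theorem 8, it shows that testing, weak learning and learning with high coverage are polynomially equivalent on realizable distributions. The level $V$ is preserved, but the cost is polynomial in $1/V$.

Analogous equivalences between learning and refutation are known for classification [28], [29]. By (9), if a weak learner exists at all, then any procedure that decides whether tuples are covered is a test of length $\tilde O(m\gamma^{-3}\ln(e/V))$.

## V. APPLICATIONS AND EXAMPLES

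### A. Minimum Volume Sets

In the usual formulation [5], [6], the coverage $\alpha$ is prescribed and the volume is compared with
$$\mathrm{opt}(P,\alpha)=\inf\{\mu(C):C\in\mathcal C,\ P(C)\ge\alpha\}.$$
For $\Gamma\ge1$, call $\mathcal C$ *$\Gamma$-learnable* if, for all $\epsilon,\delta>0$, some learner with a fixed sample size has the following guarantee. For every $P$ and $\alpha$, with probability at least $1-\delta$,
$$P(S)\ge\alpha-\epsilon,\qquad \mu(S)\le\Gamma\,\mathrm{opt}(P,\alpha)+\epsilon.$$
Let $\mathcal C_v=\{C\in\mathcal C:\mu(C)\le v\}$.

**Corollary 11:** Suppose every $\mathcal C_v$ satisfies the measurability assumption. Then $\mathcal C$ is $\Gamma$-learnable if and only if $V^*(\mathcal C_v)\le\Gamma v$ for all $v\in(0,1]$.

*Proof:* For necessity, let $\Gamma v<V\le1$. Run the learner with $\alpha=1$, and replace any output of volume above $\Gamma v+\epsilon$ by the empty set. For small $\epsilon,\delta$ this is a weak learner for $\mathcal C_v$ at level $V$. Hence $V^*(\mathcal C_v)<V$.

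For sufficiency, take a grid of volumes $v$ ending at $1$, with spacing at most $\epsilon/(2\Gamma)$. Each $\mathcal C_v$ has a compression scheme of volume at most $\Gamma v+\epsilon/2$. This follows from Theorem 1, or is trivial if that number exceeds one.

Consider $\mathcal X$ and all regions that these finitely many schemes generate from the sample. Return a smallest one with empirical probability at least $\alpha-\epsilon/2$. Lemma 5 gives the coverage.

If $\mathrm{opt}$ is finite, some grid value $v\le\mathrm{opt}+\epsilon/(2\Gamma)$ admits $C\in\mathcal C_v$ with $P(C)\ge\alpha$. With high probability $P_N(C)\ge\alpha-\epsilon/2$. Compressing the examples in $C$ then gives an eligible region of the required volume. ■

For example, let $\mathcal C_v$ consist of the closed convex subsets of a cube with Lebesgue volume at most $v$. Draw an infinite sample from a saturated set $B$. Almost surely the convex hulls of its initial segments have volume at most $v$, and their increasing union contains $B$ up to a null set. Hence $\mu(B)\le v$. Convex sets are therefore $1$-learnable, although their VC dimension is infinite from the plane upward.

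### B. Ensembles of Base Hypotheses

The capacity of a class needs to be controlled only under the reference measure. Let $\Delta_N$ be the number of subsets that $\mathcal C$ cuts out of $N$ independent points from $\mu$.

**Proposition 12:** Let $\mathcal C$ be countable, with all volumes at most $v>0$. Let $\eta\in(0,1]$ and $N=\lceil4n/(\eta v)\rceil$. If $\ln(2\,\mathbb E\Delta_N)<\eta n/4$, there is an online learner of volume $(1+\eta)v$ with fewer than $n$ mistakes.

*Proof:* Put $s=n+\lceil vN\rceil$. Consider the event that some concept contains the first $n$ points and at most $s$ points in total.

Given a covered initial $n$-tuple, fix a concept that covers it. The number of further points in this concept is binomial, with median at most $\lceil vN\rceil$. The event therefore has probability at least $p_n(\mathcal X)/2$.

Now permute the sample uniformly at random. A fixed set of at most $s$ indices fills the first $n$ positions with probability at most $(s/N)^n$. Since $s/N\le(1+\eta/2)v$,
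$$p_n(\mathcal X)\le2\,\mathbb E\Delta_N\,\big((1+\eta/2)v\big)^n<\big((1+\eta)v\big)^n.$$
The last step uses $(1+\eta)/(1+\eta/2)\ge e^{\eta/4}$. Apply Lemma 3. ■

Thus the condition $\ln\mathbb E\Delta_N=o(N)$, under $\mu$ alone, gives learning for every data distribution at every volume above $v$.

For VC dimension $D\ge1$, Sauer's lemma gives $O(D\eta^{-1}\ln(2/(\eta v)))$ mistakes. This covers the regions $\{\sum_{j=1}^Jw_jh_j\ge\rho\}$ of [1] with rational coefficients and volume at most $v$, for which $D\le J+1$. No margin is required.

### C. Relation to Density Estimation

One-class classification is often motivated as an easier substitute for density estimation [1], [2]. In the distribution-free limit, the two problems have the same value.

Let $\ell_m$ be the minimax value of $\mathbb E[-\ln\hat p(x)]$ over realizable distributions. Here $\hat p$ is a $\mu$-density computed from $m$ examples, and $x$ is a fresh example. Each estimator must output densities bounded by some finite constant.

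**Corollary 13:** If $V^*>0$, then $\ell_m\to\ln V^*$.

*Proof:* For the upper bound, the constant density suffices if $V^*=1$. Otherwise let $S$ come from a strong learner of volume $V>V^*$, and fix $b\in(0,1)$. Take $(1-b)\mathbf 1_S/V$ and add the constant that makes it a density. That constant is at least $b$. The loss is at most $\ln(V/(1-b))$ on $S$ and at most $\ln(1/b)$ elsewhere. Let $m\to\infty$, then $b\to0$ and $V\to V^*$.

For the lower bound, let $B$ be saturated with volume $V^*$. Let $P$ be uniform on $N$ independent draws from $\mu_B$, which is realizable almost surely. If the index of the test point did not occur in training, the point is independent of $\hat p$. Jensen's inequality then gives an expected loss of at least $\ln V^*$. The other case has probability at most $m/N$, and the loss is bounded below. Let $N\to\infty$. ■

### D. Two Examples

*Selection from a VC class is not enough.* Let $x=(x_k)_{k\ge10}$ have independent bits under $\mu$, with $\mu(x_k=1)=1/k$. Let the concepts be $C_k=\{x_k=1\}$. Then
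$$p_2(\mathcal X)\le\sum_{k\ge10}k^{-2}<0.4^2.$$
By Lemma 3, an online learner of volume $0.4$ makes at most one mistake.

Now let $\mathcal S$ be any class of finite VC dimension. Adams and Nobel [30] show that, for each $\epsilon>0$, there is a finite partition such that the cells essentially split by any one member of $\mathcal S$ have total volume at most $\epsilon$. Hence, up to null sets, every member of volume at most $1/2$ lies in one of finitely many sets $A$ of volume at most $0.6$.

The centered indicators of the $C_k$ are orthogonal, so Bessel's inequality gives
$$\sum_k\frac1k\big(\mu_{C_k}(A)-\mu(A)\big)^2\le1.$$
The harmonic series diverges, so some $k$ has $\mu_{C_k}(A)<0.7$ for all these $A$. For $P=\mu_{C_k}$, no member of $\mathcal S$ with volume at most $1/2$ reaches coverage $0.7$. Theorem 1 therefore cannot be obtained by choosing regions from a fixed VC class, even one different from $\mathcal C$.

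*The factor $\ln(1/V)$ in the mistake bound is nearly necessary.* Let $\mu$ be uniform on the non-root nodes of a complete tree with depth $\ell\ge2$ and $3\ell$ children per internal node. Let the concepts be the paths from the root to the leaves, and put $V=2\ell/|\mathcal X|$.

Given three examples, return the path to the deepest one. A fourth example is strictly deeper with probability at most $1/4$, and the volume is at most $V/2$. This is a weak learner with $m=3$ and $\gamma=1/4$.

On the other hand, every region of volume $V$ misses a child of each internal node. An adversary who descends the tree forces $\ell=\Omega(\ln(1/V)/\ln\ln(1/V))$ mistakes.

## VI. CONCLUSION

For a finite reference measure and under our measurability assumption, saturated sets are the only obstruction to one-class learning. Their largest volume is the threshold for weak, strong and online learning and for compression. Once the base hypotheses are centered by their volume, a positive margin certifies a small region. This gives one-class ensembles a weak-to-strong guarantee.

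Three limitations remain. We do not know whether a different dimension can remove the factor $L$ for general measures. Infinite reference measures are not covered. Finally, our general learner for data with outliers searches exhaustively, and we make no claim that it can be made efficient.

## APPENDIX

### I. NOTATION

| Symbol | Meaning |
|---|---|
| $\mathcal X,\ \mu$ | input space and reference measure |
| $\mathcal C,\ T_n$ | concepts and covered $n$-tuples |
| $p_n(\Omega)$ | probability that $n$ points from $\mu_\Omega$ are covered |
| $V^*,\ d(V)$ | critical volume and dimension |
| $m,\ \gamma$ | sample size and expected edge of a weak learner |
| $Q_t,\ T$ | weights on the examples and number of rounds |
| $\mathrm{KL},\ I$ | relative entropy and mutual information |

### II. PROOFS

#### A. Proof of Lemma 5

There are at most $(N+2)^k$ words over the sample indices and the separator. Fix one and condition on the examples it names. Its region is then fixed, and at least $N-k$ independent examples remain.

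The named examples contribute at most $k/N$ to the deviation. By Hoeffding's inequality, the others contribute more than $\sqrt{t/(2N)}$ with probability at most $2e^{-t}$. If the region has probability below $1-t/(N-k)$, it contains all the remaining examples with probability at most $e^{-t}$. A union bound finishes the proof. ■

#### B. Proof of Theorem 10

(a) We use a hybrid argument in the style of Yao [31], replacing examples by points whose conditional density is at most $1/V$. Fix a realizable $P$. For a prefix $\mathbf y$, let $z(\mathbf y)$ be the acceptance probability when the remaining entries are drawn from $P$. Thus $z(\emptyset)\ge2/3$.

Put $M=\lceil(12n/V)^2\rceil$ and $r=\lceil VM\rceil$. For $j=0,\dots,n-1$, given $\mathbf y_j=(y_1,\dots,y_j)$, do the following.

1. Draw $M$ suffixes from $P^{n-j-1}$ and $M$ seeds for the test. Let $\hat z_j(x)$ be the fraction of these runs that accept $(\mathbf y_j,x,\text{suffix})$.
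2. Draw $M$ candidates from $\mu$. Keep the $r$ with the largest values of $\hat z_j$, and let $t_j$ be the smallest value kept.
3. Set $h_j=(\hat z_j-t_j)_+$, and choose $y_{j+1}$ uniformly among the kept candidates.

Return $h_j$ for a uniformly random $j$.

Given the past and $\hat z_j$, the point $y_{j+1}$ falls in a set $A$ with probability at most $M\mu(A)/r\le\mu(A)/V$. So $\mathbf y_n$ has density at most $V^{-n}$, and $\mathbb E z(\mathbf y_n)\le1/3$.

For each $x$, the value $\hat z_j(x)$ is an unbiased estimate of $z(\mathbf y_j,x)$ with standard deviation at most $1/(2\sqrt M)$. Using the density bound for the second line, we obtain
$$\mathbb E P(h_j)\ge\mathbb E z(\mathbf y_j)-\mathbb E t_j, \tag{10}$$
$$\mathbb E\hat z_j(y_{j+1})\le\mathbb E z(\mathbf y_{j+1})+\frac1{2V\sqrt M}. \tag{11}$$

Let $\mu_M$ be the empirical measure of the candidates. Since $h_j$ vanishes on the discarded candidates,
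$$\mathbb E\hat z_j(y_{j+1})=\mathbb E t_j+\frac Mr\,\mathbb E\mu_M(h_j).$$
Moreover $\mu_M(h_j)\le r/M$, so $(1/V-M/r)\,\mu_M(h_j)\le1/(VM)$. Whatever the value of $t_j$,
$$|\mu_M(h_j)-\mu(h_j)|\le\int_0^1\big|\mu_M(\hat z_j>u)-\mu(\hat z_j>u)\big|\,du,$$
and the right side has expectation at most $1/(2\sqrt M)$. Together with (11), these facts give
$$\mathbb E\mu(h_j)/V\le\mathbb E z(\mathbf y_{j+1})-\mathbb E t_j+\frac2{V\sqrt M}.$$
Subtract this from (10) and average over $j$. The sum telescopes, leaving an expected edge of at least
$$\frac1{3n}-\frac2{V\sqrt M}\ge\frac1{6n}.$$

(b) Let $H$ be the binary entropy in nats. Choose $\epsilon\le1/4$, with $1/\epsilon$ polynomial in $1/\gamma$ and $1/V$, such that
$$H(2\epsilon)+2\epsilon\ln(1/V)\le\gamma/16.$$
Choose a polynomially bounded $N$ for which Theorem 8, with $K=1/V$ and $\delta=1/10$, gives coverage $1-\epsilon$. Let
$$n'=\big\lceil\max\{10/\epsilon,\ 16\gamma^{-1}(N\ln(1/V)+\ln6)\}\big\rceil,\qquad n=N+n'.$$

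The test runs Algorithm 1 on the first $N$ entries. By sampling from $\mu$, it estimates the volume of the resulting region $S$ to within $\gamma V/8$, with failure probability at most $V^n/10$. Polynomially many draws suffice. It accepts if the estimate is at most $(1-3\gamma/8)V$ and at most $2\epsilon n'$ of the other entries lie outside $S$.

For a realizable distribution, each of the three stages fails with probability at most $1/10$. For the final count this follows from Chebyshev's inequality. The test therefore accepts with probability at least $7/10$.

Under $\mu^n$, acceptance with an accurate estimate requires $\mu(S)\le(1-\gamma/4)V$. For such a region, a union bound over the entries allowed to lie outside shows that the final count succeeds with probability at most
$$e^{n'H(2\epsilon)}\big((1-\gamma/4)V\big)^{(1-2\epsilon)n'}\le V^{n'}e^{-\gamma n'/16}\le V^n/6.$$
The total acceptance probability is at most $V^n/6+V^n/10\le V^n/3$. ■
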